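# The Limits of Censored Exploration in Dark Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the censored exploration guarantee of Ganchev, Kearns, Nevmyvaka and Vaughan extends to the two other objectives that those authors proposed. For the probability of executing an entire order in one step, we prove that learning an $\epsilon$-optimal split of $V$ units among $K$ venues takes $\Theta(K\ln\min\{K,V\}/\epsilon^2)$ steps. When $V\ge K$, the logarithm is exactly the price of censoring. The upper bound holds for every bounded objective that is monotone in the fills, so full execution is as hard to learn as any of them. For the number of resubmissions needed to finish an order, we prove that no algorithm polynomial in $K$, $V$ and $1/\epsilon$ exists unless $\mathrm{RP}=\mathrm{NP}$.

## 1 Introduction

We prove lower bounds for *multi-venue exploration from censored data*. At each step a trader receives an order of at most $V$ units and splits it among $K$ dark pools. Each pool has a random amount of liquidity, and fills as much of its share as it can. The trader sees only the fills. Ganchev et al. (2009) showed that a loop of allocation and reestimation learns, in polynomial time, to nearly maximize the *expected number* of units filled.

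At the end of their Section 4.4, they suggest that the result should extend to two further objectives. One is *full execution*, the probability that the whole order is filled in a single step. The other is *completion time*, the number of steps needed when unfilled units are repeatedly resubmitted. We settle both cases in their model.

Our main contribution is the sample complexity of full execution, up to a constant factor. For a fixed order size $V\ge K$ and constant confidence, the results are as follows.

| What the learner observes | Steps needed |
|---|---|
| The liquidity of every venue | $\Theta(K/\epsilon^2)$ |
| Fills, with orders that may depend on past fills | $\Theta(K\ln K/\epsilon^2)$ |
| Fills, with orders that ignore past fills | $\Omega(K\ln^2K/\epsilon^2)$ |

The hard example is a slight perturbation of $K$ identical geometric distributions. A few venues are a little better for large orders, more are a little better for medium orders, and many are a little better for small orders. A near-optimal allocation must collect gains at a constant fraction of these scales. But each submitted unit carries information about only one scale, so the costs of the searches add up.

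The matching algorithm spends comparable effort on all scales and then runs an allocate-reestimate loop without any optimism. It works for every monotone objective, and for order sizes drawn from an unknown distribution. For completion time the obstacle is computational, and it persists even when the distributions are known.

### 1.1 Related Work

The closest work on dark pools is that of Agarwal, Bartlett and Dama (2010), who keep the expected-fill objective. For divisible orders they obtain regret $O(V\sqrt{n\ln K})$ over $n$ steps, which is the rate for prediction with *full* information. Their method relies on concavity, as does that of Laruelle et al. (2011). Full execution is not concave, and our bounds show that censoring changes its rate.

General monotone objectives have been studied under other feedback models. Guo et al. (2021) show that $\tilde O(K/\epsilon^2)$ uncensored samples suffice. Simulating one such sample by sending the whole order to each venue in turn gives $\tilde O(K^2/\epsilon^2)$ steps here. Agarwal, Ghuge, Nagarajan and Zhuo (2023) allow censoring, but their regret is linear in $K$ and grows polynomially with the support size, which here is $V$. Hu and Ghuge (2026) and Zhuo and Nagarajan (2026) obtain near-optimal regret when probed variables are seen in full. We know of no earlier bound for full execution from censored fills that is below quadratic in $K$ for all $V$, and of no superlinear lower bound.

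Several of our tools are borrowed. The change of measure in Section 3 is in the tradition of Mannor and Tsitsiklis (2004). The use of adaptivity to save a logarithm goes back to Even-Dar et al. (2002). Theorem 2 uses the total-variance argument from reinforcement learning (see Azar et al., 2013), with a penalized supremum in the style of Liang et al. (2015). Approximation algorithms for threshold probabilities like those in Section 5 are studied by Li and Yuan (2013).

## 2 Preliminaries

At step $t$ the learner receives a volume $V^t\in\{1,\dots,V\}$ drawn from an unknown distribution $Q$. It chooses nonnegative integers $v_1,\dots,v_K$ summing to $V^t$ and observes the *fills* $r_i=\min\{s_i,v_i\}$. The liquidity $s_i$ is drawn from an unknown distribution $P_i$ on the nonnegative integers. All draws are independent. We write
$$T_i(s)=\Pr(s_i\ge s),\qquad G_i(s)=1-T_i(s),\qquad M=\min\{K,V\}\ge2 .$$

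A *monotone objective* assigns to each allocation $\vec v$ a known function $f_{\vec v}(\vec r)\in[0,1]$ that is nondecreasing in every fill. The value of $\vec v$ is $F(\vec v)=\mathrm E f_{\vec v}(\vec r)$. For full execution, $F(\vec v)=\prod_iT_i(v_i)$. An allocation is *$\epsilon$-optimal* if its value is within $\epsilon$ of the best value for the same volume.

An *$(\epsilon,\eta,\delta)$-learner* runs for $n$ steps and returns a possibly randomized allocation policy. On every instance, with probability at least $1-\delta$, this policy must be $\epsilon$-optimal with probability at least $1-\eta$ on a fresh volume from $Q$. Theorem 3 of Ganchev et al. has this form with $\eta=\epsilon$. A learner is *nonadaptive* if its $n$ training allocations do not depend on the observed fills.

We use two standard inequalities. For every $t>0$, each fails with probability at most $2e^{-t}$.

- **Bernstein.** A binomial variable $H$ satisfies $|H-\mathrm EH|\le\sqrt{2t\,\mathrm EH}+t$.
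- **DKW** (Massart, 1990). An empirical distribution function based on $N$ independent samples is uniformly within $\sqrt{t/(2N)}$ of the true one.

Write $\|Y\|_p=(\mathrm E|Y|^p)^{1/p}$. If $Y\ge0$ and $\Pr(Y>t)\le4e^{-t}$ for all $t$, then $\|Y\|_p\le(4\,p!)^{1/p}\le2p$ for integers $p\ge2$.

## 3 Censoring Costs a Logarithm

In this section the objective is full execution.

**Theorem 1** *There are absolute constants $c>0$ and $M_0$ such that the following holds for $M\ge M_0$, $\epsilon\le1/96$ and $\eta,\delta\le1/2$.*

*(a) Every $(\epsilon,\eta,\delta)$-learner needs $n\ge cK\ln M/(\epsilon^2\eta)$ steps.*

*(b) Every nonadaptive one needs $n\ge cK\ln K\ln M/(\epsilon^2\eta)$ steps.*

*(c) If every $s_i$ is revealed at every step, then $O((K+\ln(1/\delta))/\epsilon^2)$ steps suffice, and $cK/\epsilon^2$ are necessary when $V\ge K$.*

*For $\eta=1/2$, the lower bounds hold even if every volume equals $V$.*

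We first describe the instances. Put $\gamma=48\epsilon\le1/2$. Take a set of $J$ positive integers $b\le V/32$ whose *blocks* $\{b+1,\dots,2b\}$ are disjoint. Let
$$\rho_b=\frac{V}{4JKb},\qquad \rho=\max_b\rho_b,$$
and suppose that $\rho\le2^{-10}$. Draw independent bits $\theta_{i,b}$ with means $\rho_b$. Position $s$ at venue $i$ is *discounted* if it lies in a block $b$ with $\theta_{i,b}=1$. Define
$$\frac{T_i(s)}{T_i(s-1)}=\begin{cases}e^{-(1-\gamma)/V}&\text{if $s$ is discounted at $i$,}\\ e^{-1/V}&\text{otherwise.}\end{cases}$$

An order of size $v_i$ *covers* positions $1,\dots,v_i$ at venue $i$. If an allocation $\vec v$ of $V$ units covers $g(\vec v)$ discounted positions, then
$$F(\vec v)=\exp\big(-1+\gamma g(\vec v)/V\big).$$

Consider any procedure that submits orders and then outputs an allocation $\hat v$ of $V$ units. Expectations below include the draw of $\theta$. The first lemma says that a successful procedure finds many discounted positions.

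**Lemma 1** *If, for every $\theta$, the output is $\epsilon$-optimal with probability at least $1/4$, then $\mathrm Eg(\hat v)\ge V/128$.*

**Proof:** The number of discounted positions, $\Gamma=\sum_{i,b}b\,\theta_{i,b}$, has mean $V/4$ and variance at most $(V/4)(V/32)$. By Chebyshev's inequality, $V/8\le\Gamma\le3V/8$ with probability at least $1/2$. In that case all discounted positions can be covered with $2\Gamma\le V$ units. An allocation with $g\le V/16$ then loses at least
$$e^{-1}\big(e^{\gamma/8}-e^{\gamma/16}\big)\ge\gamma/(16e)>\epsilon .$$
Hence $\mathrm Eg(\hat v)\ge\frac12\cdot\frac14\cdot\frac V{16}$. ∎

The second lemma limits how many can be found. Let $S_{i,b}$ be the number of positions of block $b$ at venue $i$ covered by the training orders, summed over all steps. Let $S=\sum_{i,b}\mathrm ES_{i,b}$.

**Lemma 2** *Every procedure satisfies*
$$\mathrm Eg(\hat v)\le4\rho V+\frac{2\gamma^2S}{JK}.$$
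*A nonadaptive procedure also satisfies, for every $\lambda\ge1$,*
$$\mathrm Eg(\hat v)\le2\rho e^\lambda V+\frac{\gamma^2S}{2\lambda JK}.$$

**Proof:** Fix $(i,b)$, and let $X=X_{i,b}\in[0,1]$ be the fraction of this block covered by $\hat v$. Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws of the other bits and the entire run, given $\theta_{i,b}=0$ and $\theta_{i,b}=1$ respectively.

A fill can be generated by tossing one coin per covered position until the first failure. Only the coins in our block differ between the two laws. Each such coin indicates whether a Poisson variable, of mean $1/V$ or $(1-\gamma)/V$, is positive. Since $\mathrm{KL}(\mathrm{Poi}(x)\|\mathrm{Poi}(y))\le(x-y)^2/y$, each coin has divergence at most $2\gamma^2/V$ in either direction. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{2\gamma^2}V\mathrm E_0S_{i,b},\qquad \mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac{2\gamma^2}V\mathrm E_1S_{i,b}.$$

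The two densities obey $p_1\le2p_0+2(\sqrt{p_1}-\sqrt{p_0})^2$, and $\int(\sqrt{p_1}-\sqrt{p_0})^2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$. Also $\mathrm E_0\le2\mathrm E$ on nonnegative variables, because $\rho_b\le1/2$. Therefore
$$\mathrm E_1X\le4\,\mathrm EX+\frac{8\gamma^2}V\mathrm ES_{i,b}.$$
This block contributes $\rho_bb\,\mathrm E_1X$ to $\mathrm Eg(\hat v)$. Sum over $(i,b)$, using $\sum_{i,b}bX_{i,b}\le V$ for the first term and $\rho_bb=V/(4JK)$ for the second. This proves the first claim.

For a nonadaptive procedure, $\mathrm E_1S_{i,b}=\mathrm ES_{i,b}$. The variational formula for relative entropy gives
$$\lambda\mathrm E_1X\le\ln\mathrm E_0e^{\lambda X}+\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le2e^\lambda\mathrm EX+\frac{2\gamma^2}V\mathrm ES_{i,b}.$$
Summing in the same way proves the second claim. ∎

Since $4\rho\le1/256$, every procedure as in Lemma 1 has
$$S\ge\frac{JKV}{512\gamma^2}.\tag{1}$$

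**Proof of Theorem 1:** Let $Q$ put mass $2\eta$ on $V$ and the rest on $1$. Applying the learned policy to volume $V$ gives a procedure as in Lemma 1.

For (a) and (b), let $b$ range over the powers of two in $[VM^{-1/2},VM^{-1/4}]$. Then $J\ge\lfloor\frac14\log_2M\rfloor$ and $\rho\le K^{-1/2}/4$. The requirements of the construction hold once $M_0$ is large. No block contains position $1$, so $S\le2\eta nV$. Now (1) proves (a).

For (b), take $\lambda=\frac14\ln K$. Then $2\rho e^\lambda\le1/256$ for large $M_0$, and the two lemmas give $S\ge\lambda JKV/(128\gamma^2)$.

For the lower bound in (c), use the single length $b=\lceil512V/K\rceil$. An uncensored observation acts like an order covering the whole block at every venue. Thus (1) holds with $J=1$ and $S=nKb$, which gives $n=\Omega(K/\epsilon^2)$.

For the upper bound in (c), the orthants $\{\vec s:\vec s\ge\vec v\}$ have VC dimension at most $K$. Their empirical frequencies are therefore uniformly within $\epsilon/2$ of their probabilities after $O((K+\ln(1/\delta))/\epsilon^2)$ samples, with probability $1-\delta$ (Anthony and Bartlett, 1999). For each volume, choose the empirically best allocation. ∎

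## 4 Multi-Scale Exploration Algorithm

We now show that Theorem 1(a) is tight, and that no monotone objective needs more steps. Most of the work concerns a subroutine that may submit up to $W\le V$ units per step, and that learns a policy for volumes drawn from a distribution $R$ on $\{1,\dots,W\}$. Surplus units can be sent anywhere, since enlarging an order only reveals more.

Let $L=\lfloor\log_2\min\{K,W\}\rfloor$. For $0\le j\le L$, define
$$w_j=2^{-j},\qquad a_j=\lfloor Ww_j\rfloor,\qquad I_j=\{a_{j+1}+1,\dots,a_j\},$$
with $a_{L+1}=0$. The *bands* $I_j$ partition $\{1,\dots,W\}$. A *probe* of the pair $(i,j)$ is an order of $a_j$ units at venue $i$. An allocation *touches* $(i,j)$ if $v_i>a_{j+1}$. Every allocation of at most $W$ units satisfies
$$\sum_{(i,j)\text{ touched}}w_j\le6.\tag{2}$$
Indeed, a venue with $v_i\in I_j$ and $j<L$ contributes at most $2w_j\le4v_i/W$. A venue with $v_i\in I_L$ contributes $w_L\le2/\min\{K,W\}$, and there are at most $\min\{K,W\}$ of these.

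The analysis has four steps.

**Step 1:** We bound the error in the value of an allocation by a sum of errors over the bands it touches.

**Step 2:** We assign each band a complexity that controls its error. The complexities at one venue sum to $O(\ln M)$, and a small pilot sample estimates them.

**Step 3:** An initial survey makes the typical error of band $j$ proportional to $w_j$, which suffices by (2). The optimizer may still prefer bands with unusually large errors. We show that resampling the bands it chooses corrects this quickly.

**Step 4:** We run the subroutine on ranges of volumes defined by the quantiles of $Q$.

### 4.1 Convergence of the Estimated Objective

Fix $\alpha\in(0,1/4]$ and a venue, whose index we suppress. For nonnegative weights $\Delta=(\Delta_s)$, put
$$\sigma^2(\Delta)=\mathrm{Var}\Big(\sum_s\Delta_s\mathrm I[s_i\ge s]\Big)=\sum_{s,s'}\Delta_s\Delta_{s'}\,G(\min\{s,s'\})\,T(\max\{s,s'\}).$$
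For an estimate $\hat T$ with values in $[0,1]$, not necessarily monotone, define its *deviation* on a set of positions $I$ as
$$\mathrm{dev}(\hat T;I)=\sup_\Delta\Big\{\Big|\sum_s\Delta_s\big(\hat T(s)-T(s)\big)\Big|-\alpha\sigma^2(\Delta)\Big\}.$$
The supremum is over $\Delta\ge0$ supported on $I$ with total mass at most $1$. Deviation is nonnegative and increases with $I$. It is subadditive over disjoint sets, because every term of $\sigma^2$ is nonnegative.

Estimates from different bands need not form a monotone sequence. The next lemma repairs this at no cost.

**Lemma 3** *Let $\tilde T(s)=\min_{1\le s'\le s}\hat T(s')$. For $I=\{1,\dots,v\}$ we have $\mathrm{dev}(\tilde T;I)\le\mathrm{dev}(\hat T;I)$.*

**Proof:** Since $\tilde T\le\hat T$, only $\sum_s\Delta_s(T(s)-\tilde T(s))$ needs attention. We may discard positions with $T(s)=0$. Let $m(s)\le s$ be the first position attaining the minimum that defines $\tilde T(s)$. The map $m$ is nondecreasing. Put $\kappa_s=T(s)/T(m(s))\le1$. Then
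$$T(s)-\tilde T(s)\le\kappa_s\big(T(m(s))-\hat T(m(s))\big).$$

Form $\Delta'$ by placing mass $\kappa_s\Delta_s$ at $m(s)$, for each $s$. Its total mass is at most $1$. For $s\le s'$,
$$\kappa_s\kappa_{s'}G(m(s))T(m(s'))=\kappa_sG(m(s))T(s')\le G(s)T(s').$$
Thus $\sigma^2(\Delta')\le\sigma^2(\Delta)$, and $\Delta'$ witnesses at least as large a deviation for $\hat T$. ∎

**Theorem 2** *Let $\tilde F$ be a monotone objective evaluated under independent liquidities with tails $\tilde T_i$. For every allocation $\vec v$,*
$$|\tilde F(\vec v)-F(\vec v)|\le2\alpha+2\sum_i\mathrm{dev}\big(\tilde T_i;\{1,\dots,v_i\}\big).$$

**Proof:** Write $y_i$ for the $i$th deviation, and draw $\vec r$ from the true distributions. Let $A_i$ be the expectation of $f_{\vec v}$ when $r_1,\dots,r_i$ are held fixed and the remaining fills are redrawn from the estimates. Then $A_0=\tilde F(\vec v)$ and $\mathrm EA_K=F(\vec v)$.

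Given $r_1,\dots,r_{i-1}$, let $A_{i-1}+d_i$ and $\sigma_i^2$ be the true conditional mean and variance of $A_i$. As a function of $r_i$, the variable $A_i$ is nondecreasing and lies in $[0,1]$. Its increments are therefore an admissible $\Delta$, and $|d_i|\le\alpha\sigma_i^2+y_i$. Moreover,
$$\mathrm E[A_i^2\mid r_1,\dots,r_{i-1}]\ge\sigma_i^2+A_{i-1}^2-2|d_i|.$$
Put $D=\sum_i\mathrm E|d_i|$. Summing the last inequality gives $\sum_i\mathrm E\sigma_i^2\le1+2D$. Hence $D\le\alpha(1+2D)+\sum_iy_i$. The theorem follows from $\alpha\le1/4$ and $|\tilde F(\vec v)-F(\vec v)|\le D$. ∎

### 4.2 Sizing the Samples

Define
$$\psi_j(x)=\ln\frac{x+w_j}{1-x+w_j},\qquad \ell_{ij}=2+\psi_j\big(G_i(a_j)\big)-\psi_j\big(G_i(a_{j+1})\big).$$
We call $\ell_{ij}$ the *complexity* of the pair. We have $|\psi_j-\psi_{j-1}|\le\ln2$, $\psi_0\le\ln2$ and $-\psi_L(0)\le(L+1)\ln2$. Telescoping gives
$$\sum_{j=0}^L\ell_{ij}\le4(L+1).\tag{3}$$

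**Lemma 4** *Let $\hat T$ be the empirical tail from $N$ independent probes of $(i,j)$. There is a random variable $Z\ge0$ such that*
$$\mathrm{dev}(\hat T;I_j)\le2\alpha w_j+\frac Z{\alpha N},$$
*and $\|Z\|_p\le32p\,\ell_{ij}$ for every integer $p\ge2$.*

**Proof:** Write $w=w_j$. Divide $I_j$ into at most $\ell_{ij}$ cells according to the value of $\lfloor\psi_j(G(s))\rfloor$. For a cell $c$ with first position $s_-$ and last position $s_+$, put
$$q_c=G(s_-)T(s_+),\qquad \mu_c=\min\{G(s_+),T(s_-)\}.$$
The larger of $G(s_+)$ and $T(s_-)$ is at least $1/2$, and $\psi_j(G(s))$ varies by less than $1$ on the cell. Hence
$$\mu_c\le2G(s_+)T(s_-)\le2e\,(G(s_-)+w)(T(s_+)+w)\le6(q_c+2w).$$

Let $e_c=\max_{s\in c}|\hat T(s)-T(s)|$. This is the largest empirical error over a chain of events whose biggest member has probability $\mu_c$. Let $H$ count the samples in that member. Apply Bernstein's inequality to $H$, and DKW to those $H$ samples conditionally on $H$. With probability at least $1-4e^{-t}$,
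$$Ne_c\le|H-N\mu_c|+\sqrt{Ht/2}\le3\sqrt{N\mu_ct}+2t .$$
Let $Y_c$ be the least $t\ge0$ for which the outer inequality holds, so that $\|Y_c\|_p\le2p$.

If $\Delta$ gives mass $D_c\le1$ to the cell, the arithmetic-geometric mean inequality yields
$$D_ce_c\le\frac{\alpha\mu_cD_c^2}6+\frac{16Y_c}{\alpha N}\le\alpha(q_c+2w)D_c^2+\frac{16Y_c}{\alpha N}.$$
Finally, $\sum_cq_cD_c^2\le\sigma^2(\Delta)$ and $\sum_cD_c^2\le1$. Take $Z=16\sum_cY_c$. ∎

**Lemma 5** *Let $p\ge2$ be an integer. Define $\hat\ell_{ij}$ like $\ell_{ij}$, but from the empirical distribution of $p2^j$ probes. Then $2\le\hat\ell_{ij}\le2j+4$, and*
$$\|\hat\ell_{ij}-\ell_{ij}\|_p\le20,\qquad\|\ell_{ij}/\hat\ell_{ij}\|_p\le11.$$

**Proof:** The first claim holds because $\psi_j$ is increasing and $|\psi_j|\le j+1$.

The difference $\hat\ell_{ij}-\ell_{ij}$ is a signed sum of four terms $\ln\frac{H+p}{\mathrm EH+p}$, each with $H$ binomial. Bernstein's inequality gives $|H-\mathrm EH|\le\frac12\mathrm EH+2Y$ for some $Y\ge0$ with $\|Y\|_p\le2p$. The ratio and its reciprocal are then both at most $2+4Y/p$. Each logarithm has absolute value at most $1+2Y/p$, and hence $p$-norm at most $5$. For the last claim, use $\ell_{ij}/\hat\ell_{ij}\le1+|\hat\ell_{ij}-\ell_{ij}|/2$. ∎

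We can now state the subroutine.

---

**Algorithm 1**: Subroutine *MultiScale*.

**Input**: Budget $W$, access to draws from $R$, accuracy $\epsilon\le1$, integer $p\ge3$.

Set $\alpha=\epsilon/80$, $C=704$ and $n'=\lceil CpK(L+1)/\alpha^2\rceil$.

1. *Pilot.* Compute every $\hat\ell_{ij}$ as in Lemma 5. If their sum exceeds $48K(L+1)$, abort and return any policy.
2. *Survey.* For each pair, start a list with $N_{ij}=\lceil Cp2^j\hat\ell_{ij}/\alpha^2\rceil$ fresh probes.
3. *Loop.* For $t=1,\dots,n'$:
   - The *level* of $(i,j)$ is the largest $k$ such that its list has at least $2^kN_{ij}$ entries. Estimate $T_i$ on $I_j$ from the first $2^kN_{ij}$ entries. Take running minima as in Lemma 3.
   - Let $\pi^t$ map each volume to an allocation maximizing the resulting $\tilde F$.
   - Draw $u^t\sim R$ and put $\vec v=\pi^t(u^t)$. At each venue with $v_i>0$, probe the band containing $v_i$. Append the outcome, truncated to $a_j$, to the list of every pair $(i,j)$ that $\vec v$ touches.
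4. Return $\pi^\tau$ for a uniformly random $\tau\in\{1,\dots,n'\}$.

---

### 4.3 Exploitation and Exploration

For the next two lemmas, ignore the abort rule. Whether an observation enters a list is decided before it is seen. Given the pilot, each list is therefore an initial segment of an i.i.d. sequence, which we extend indefinitely for the analysis. We do not need independence between lists.

Let $Z_{ijk}$ be the variable of Lemma 4 for the first $2^kN_{ij}$ entries of list $(i,j)$, and put
$$U_{ijk}=\frac{Z_{ijk}}{Cp2^k\hat\ell_{ij}}.$$
At level $k$, the deviation on this band is at most $\alpha w_j(2+U_{ijk})$. Applying Lemma 4 conditionally on the pilot, and then Lemma 5, gives
$$\|U_{ijk}\|_p\le\frac{32\cdot11}{C2^k}=2^{-k-1}.\tag{4}$$

Define the *excess* of an allocation at iteration $t$ by
$$x^t(\vec v)=\sum_{(i,j)\text{ touched}}w_jU_{ijk}^{\,p-1},$$
where $k$ is the current level of each pair. Fix an optimal allocation $\vec v^*(u)$ for each volume $u$.

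**Lemma 6 (Exploitation)** *If $\pi^t(u)$ and $\vec v^*(u)$ both have excess at most $1$, then $\pi^t(u)$ is $\epsilon$-optimal.*

**Proof:** We have $U\le1+U^{p-1}$ for all $U\ge0$. Theorem 2, Lemma 3, subadditivity and (2) therefore give
$$|\tilde F(\vec v)-F(\vec v)|\le2\alpha+2\alpha\big(18+x^t(\vec v)\big).$$
Both allocations are estimated to within $40\alpha=\epsilon/2$, and $\pi^t(u)$ maximizes $\tilde F$. ∎

**Lemma 7 (Exploration)** *The expected excesses satisfy*
$$\frac1{n'}\sum_{t=1}^{n'}\mathrm E\Big[x^t\big(\pi^t(u^t)\big)+x^t\big(\vec v^*(u^t)\big)\Big]\le216\cdot2^{-p}.$$

**Proof:** Since $p\ge3$, we have $\sum_{k\ge0}2^k2^{-(k+1)(p-1)}\le4\cdot2^{-p}$.

The volume $u^t$ is independent of the current estimates. For a fixed volume, bound the term for the current level by the sum over all levels. Then (2) and (4) give $\mathrm Ex^t(\vec v^*(u^t))\le24\cdot2^{-p}$.

The chosen allocation does depend on the estimates. However, each pair it touches gains a list entry. So $(i,j)$ is touched at most $2^kN_{ij}$ times while at level $k$, and
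$$\sum_tx^t\big(\pi^t(u^t)\big)\le\sum_{i,j,k}2^kN_{ij}w_jU_{ijk}^{\,p-1}\le\frac{2Cp}{\alpha^2}\sum_{i,j,k}2^k\hat\ell_{ij}U_{ijk}^{\,p-1}.$$
By Hölder's inequality, Lemma 5 and (4),
$$\mathrm E\big[\hat\ell_{ij}U_{ijk}^{\,p-1}\big]\le(\ell_{ij}+20)\,2^{-(k+1)(p-1)}.$$
By (3), $\sum_{i,j}(\ell_{ij}+20)\le24K(L+1)$. The expected sum is thus at most $192\cdot2^{-p}n'$. ∎

### 4.4 Assembling the Pieces

**Lemma 8** *Algorithm 1 uses $O(pK\ln M/\epsilon^2)$ steps and draws from $R$. The probability, over the run and a fresh $u\sim R$, that its policy is not $\epsilon$-optimal at $u$ is at most $2^{8-p}$.*

**Proof:** We have $\|\sum_{i,j}\hat\ell_{ij}\|_p\le24K(L+1)$, so the algorithm aborts with probability at most $2^{-p}$. Lemmas 6 and 7 and Markov's inequality bound the remaining failure probability by $216\cdot2^{-p}$.

One step can hold $2^j$ probes of band $j$ at distinct venues. Schedule the survey so that each step either fills all these slots or serves every unfinished venue. Band $j$ then takes at most $2^{-j}\sum_iN_{ij}+\max_iN_{ij}$ steps. The abort rule bounds the sum of the first terms by $O(pK(L+1)/\alpha^2)$. The bounds $\hat\ell_{ij}\le2j+4$ and $2^L\le K$ do the same for the second terms. The pilot is scheduled in the same way and is cheaper.

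In one iteration of the loop, each probe has size at most $W$, and their total size is at most $6W$ by (2). Packing them consecutively takes at most $12$ steps, since any two successive steps carry more than $W$ units. ∎

**Theorem 3 (Main Theorem)** *For every monotone objective and all $\epsilon,\eta,\delta\in(0,1)$, there is an $(\epsilon,\eta,\delta)$-learner that uses*
$$O\!\left(\frac{K\ln M}{\epsilon^2\eta}\,\ln\frac2\delta\right)$$
*steps. For full execution it runs in time polynomial in $K$, $V$, $1/\epsilon$, $1/\eta$ and $\ln(1/\delta)$. Consequently, for fixed $\delta$ and parameters as in Theorem 1, the sample complexity of full execution is $\Theta(K\ln M/(\epsilon^2\eta))$.*

**Proof:** Put $h_*=\lceil\log_2(4/\eta)\rceil$ and $q_h=2^{h-h_*}$ for $0\le h\le h_*$, so that $\eta/8<q_0\le\eta/4$. First observe $n_0$ volumes, where $2^{h_*}$ divides $n_0$. Let $W_h$ be the $(q_hn_0)$th largest, and set $W_{h_*+1}=0$.

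Represent a volume as a nonincreasing function of a uniform variable. By Chernoff bounds, the $(q_hn_0)$th smallest uniform lies in $[q_h/2,2q_h]$ except with probability $2e^{-q_hn_0/6}$. So for some $n_0=O(\ln(2/\delta)/\eta)$, with probability at least $1-\delta/4$,
$$Q(u\ge W_h)\ge q_h/2\quad\text{and}\quad Q(u>W_h)\le2q_h\qquad\text{for all }h\le h_*.$$
Assume that this holds.

For each $h$ with $W_{h+1}<W_h$, run Algorithm 1 with budget $W_h$ and $p_h=2h+12+\lceil\log_2(1/\delta)\rceil$. Take $R$ to be the law of $\min\{u,W_h\}$ given $u>W_{h+1}$. Use the returned policy on volumes in $(W_{h+1},W_h]$. Volumes above $W_0$ have mass at most $\eta/2$, and we treat them arbitrarily.

Since $Q(u>W_{h+1})\le4q_h\le2^h\eta$, Lemma 8 bounds the expected mass of the other failures by
$$\sum_h2^h\eta\,2^{8-p_h}\le\eta\delta/8 .$$
This mass exceeds $\eta/2$ with probability at most $\delta/4$.

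Run $h$ makes at most $m_h=O(p_hK\ln M/\epsilon^2)$ requests, and we may take $m_h\ge4p_h$. A request for a probing step waits for a volume of at least $W_h$. A request for a draw from $R$ waits for a volume above $W_{h+1}$. Each step meets the pending request with probability at least $q_h/2$. So $\lceil4m_h/q_h\rceil$ steps suffice except with probability $e^{-m_h/4}$, and these probabilities sum to less than $\delta/4$. We stop each run at this deadline. The bound on the number of steps follows from $\sum_hp_h/q_h=O(\ln(2/\delta)/\eta)$.

For full execution, maximizing $\prod_i\tilde T_i(v_i)$ is a dynamic program over the number of venues and units used. It takes $O(KV^2)$ arithmetic operations. ∎

We close this section with three remarks. First, under the criterion $\eta=\epsilon$ of Ganchev et al., the tight bound is $\Theta(K\ln M/\epsilon^3)$. We do not claim that the dependence on $\delta$ is optimal.

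Second, Theorem 1 implies that the regret for full execution over $n$ steps at a fixed volume is $\Omega(\min\{n,\sqrt{nK\ln M}\})$. Indeed, if the expected regret is $\mathcal R$, a random past allocation is $(4\mathcal R/n)$-optimal with probability at least $3/4$. Our algorithm explores freely and does not provide a matching regret bound.

Third, for a general objective Theorem 3 counts only steps. The next section shows that maximizing $\tilde F$ can be intractable.

## 5 Application: Repeated Resubmission

Suppose now that the unfilled part of an order of $V$ units is reallocated at each step, against fresh liquidity. The *completion time* of a policy is the expected number of steps until all $V$ units are filled. Its *half-life*, which Ganchev et al. measure in their experiments, is the expected number of steps until more than $V/2$ are filled.

**Theorem 4** *Consider either completion time or half-life. Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm that is given the distributions computes a policy within $\epsilon$ of optimal in time polynomial in $K$, $V$, $1/\epsilon$ and the input length. Unless $\mathrm{RP}=\mathrm{NP}$, no randomized algorithm or learner does so with probability at least $1/2$. This holds even when the optimal value is at most $5/2$ and all probabilities are ratios of polynomially bounded integers.*

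We reduce from finding a $k$-clique in a graph with $m$ vertices, where $4\le k\le m$. Give each vertex $i$ a set $\Lambda_i$ of exactly $m$ labels from $\{1,\dots,m^2\}$. Use one shared label for each edge, and pad with private labels. Thus $|\Lambda_i\cap\Lambda_j|$ is $1$ for adjacent vertices and $0$ for other distinct vertices. Put
$$a=(2k+2)m^2,\qquad B=k(a+m^2),\qquad\beta=\frac1{1000m^5},\qquad\zeta=\frac{\beta^2}{m^2}.$$

There are three kinds of venue.

- Each vertex $i$ has a venue whose liquidity is $0$ with probability $1-\beta$, and is otherwise uniform on $\{a\pm x:x\in\Lambda_i\}$.
- A *coin* venue has liquidity $0$ or $2a$ with equal probability.
- A *safe* venue always has liquidity $D$, to be chosen below.

The order has size $V=D+2a+B$. Let $\mathcal A$ be the event that the first step fills at least $D+2a$ units. Call a vertex venue *large* if it receives at least $a-m^2$ units. Define
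$$g^*=\beta^2(1-\beta)^{m-2}\binom k2\Big(\frac12+\frac1{4m^2}\Big).$$

**Lemma 9** *If the graph has a $k$-clique, some allocation sends $D$ units to the safe venue and has $\Pr(\mathcal A)\ge(1+g^*)/2$. Any allocation whose large venues do not form a $k$-clique has $\Pr(\mathcal A)\le(1+g^*)/2-\zeta/17$.*

**Proof:** Given that vertex venues $i$ and $j$ both have positive liquidity, the sum of their liquidities is symmetric about $2a$. It equals $2a$ with probability $|\Lambda_i\cap\Lambda_j|/(2m^2)$. It is therefore at least $2a$ with probability
$$\frac12+\frac{|\Lambda_i\cap\Lambda_j|}{4m^2}.$$
For the first claim, send $D$ to the safe venue, $2a$ to the coin, and $a+m^2$ to each vertex of the clique. The vertex venues fill at least $2a$ units with probability at least $g^*$. The event $\mathcal A$ occurs if they do or if the coin fills.

For the second claim, suppose first that the safe venue gets less than $D$ or the coin gets less than $2a$. Then $\mathcal A$ requires a fill at a vertex venue, so $\Pr(\mathcal A)\le m\beta<1/4$, and the claim holds.

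Otherwise the vertex venues receive at most $B$ units in total. We have $\Pr(\mathcal A)=(1+g)/2$, where $g$ is the probability that they fill at least $2a$. At most $k$ of them are large, since $(k+1)(a-m^2)>B$. One vertex venue cannot fill $2a$ units, and two can do so only if both are large. Three or more have positive liquidity with probability at most $(m\beta)^3=\zeta/1000$. If the large venues are not a $k$-clique, then at least one pair or one edge is missing. Using $(1-\beta)^{m-2}\ge1/2$, we get
$$g\le g^*-\zeta/8+\zeta/1000\le g^*-2\zeta/17.\qquad∎$$

**Proof of Theorem 4:** For half-life, take $D=B+1-2a\ge2a$. Then $V=2(D+2a)-1$, so $\mathcal A$ is exactly the event that more than half the order fills at once. Every policy has half-life at least $2-\Pr(\mathcal A)$. Sending $D$ units to the safe venue in each of the first two steps attains this value.

For completion time, take $D=B\ge2a$. Then $\mathcal A$ is the event that at most $D$ units remain after the first step. A remainder between $1$ and $D$ takes exactly one more step, at the safe venue.

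A remainder above $D$ finishes in one step with probability at most $1/2$, so it takes at least $3/2$ steps in expectation. This is attained for remainders up to $D+2a$: send $D$ to the safe venue and the rest to the coin, then use the safe venue again if necessary.

Finally, finishing in the first step requires at least $k$ vertex fills, which has probability at most $\zeta/1000$. Hence every policy has completion time at least
$$\frac52-\frac{\Pr(\mathcal A)}2-\frac\zeta{1000}.$$
A first allocation that sends $D$ to the safe venue can be continued to achieve at most $\frac52-\frac12\Pr(\mathcal A)$.

Suppose the graph has a $k$-clique. By Lemma 9, under either objective, a first allocation whose large venues are not a $k$-clique loses at least $\zeta/34-\zeta/1000\ge\zeta/40$. A policy within $\epsilon=\zeta/80$ of optimal therefore exhibits a clique in its first allocation with probability at least $1/2$, and with certainty if it is deterministic.

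We have $K=m+2$, $V=O(m^4)$ and $1/\epsilon=O(m^{12})$. The venues can be simulated for a learner in polynomial time, and a proposed clique can be checked. Both claims follow. ∎
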